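\documentclass[runningheads]{llncs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{fullpage}
\newcommand{\lmax}{\ell_{\max}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\poly}{\operatorname{poly}}

\begin{document}

\title{An Approximation Scheme and Last-Iterate Learning for Competitive Opinion Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the competitive opinion optimization game of Chen, Lu, Lin and Fu, two budgeted players shift the internal opinions of $n$ nodes in opposite directions, and the results are clipped to $[-1,1]$. The known guarantee for the leader is proved for an affine payoff, and the known guarantee for simultaneous play has an error term of at least twice the budget. We give a deterministic fully polynomial-time approximation scheme for the leader's Stackelberg strategy in the clipped game. Given the influences of the nodes, it runs in near-linear time for every fixed accuracy. Polynomial dependence on $\log(1/\epsilon)$ is impossible unless $\mathrm{P}=\mathrm{NP}$. The scheme also approaches the smallest duality gap of any pure profile. That gap can be positive, but Optimistic Gradient Descent Ascent, run on mixed strategies with a number of coordinates polylogarithmic in $n$, brings the last-iterate gap below any prescribed level at a linear rate.
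\end{abstract}

\section{Introduction}
Most mathematical accounts of opinion formation rest on averaging. In DeGroot's model~\cite{degroot}, people repeatedly average the opinions around them and typically end in agreement. Friedkin and Johnsen~\cite{friedkin} explained lasting disagreement by giving each person a fixed internal opinion, which enters every average that determines her expressed opinion. Bindel, Kleinberg and Oren~\cite{bindel} interpreted the limit as the Nash equilibrium of a game with quadratic costs.

An outside party may want to move this equilibrium. Gionis, Terzi and Tsaparas~\cite{gionis} studied one party who fixes a few expressed opinions in order to maximize the sum of all of them. Chen, Lu, Lin and Fu~\cite{chen} introduced \emph{competitive opinion optimization}, in which two parties act on the internal opinions. A min player and a max player each add a vector of $1$-norm at most $k$, the modified opinions are clipped to $[-1,1]$, and the payoff $f$ is the sum of the expressed opinions at equilibrium. As they observe, clipping is what makes the players interact, since without it both have dominant strategies. It also makes $f$ neither convex nor concave.

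Chen et al.\ give two guarantees. Their main result \cite[Theorem~3]{chen} concerns the min player as a leader. After $T$ rounds of follow-the-perturbed-leader, the mean $\bar x$ of her randomized output satisfies, with high probability and for some constant $0<\delta\le1$,
\[
\max_y f(\bar x,y)\le(1+\delta)\min_x\max_y f(x,y)+O\Big(\frac{n^{3/2}+\sqrt{\ln T}}{\sqrt T}\Big).
\]
The proof uses that $f$ is affine in $x$, so it does not cover clipping.\footnote{Parts of that analysis use a variant in which each player overwrites $k$ nodes. There the expected payoff is biaffine in the selection probabilities, and the minimax problem over them is one linear program. We study the clipped game defined in \cite[Sect.~2.1]{chen}.} Their second result \cite[Theorem~4]{chen} concerns simultaneous play. It bounds the last-iterate duality gap of Optimistic Gradient Descent Ascent (OGDA) by a geometrically decaying term, plus $2k$, plus two Bregman divergences that come from a convex-concave surrogate of $f$. The term $2k$ is derived assuming that no node has influence above $1$. Influences average to $1$, so this means that all nodes are equally influential.

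\subsubsection{Our Results: Commitment and Learning in the Clipped Game.}
We strengthen both guarantees, for every network and with clipping in force. Let $\lmax$ be the largest influence, and let $R=\max f-\min f\le\min\{2n,2k\lmax\}$ be the range of the payoff.

Our main result, Theorem~\ref{thm:main}, is a deterministic algorithm that finds a pure strategy $\hat x$ with
\[
\max_y f(\hat x,y)\le\min_x\max_y f(x,y)+\epsilon R .
\]
Given the influences, it uses $O(n\log n)$ arithmetic operations together with linear programs whose number and dimensions are polynomial in $(\log n)/\epsilon$. It also handles unequal budgets, a case raised in \cite[Sect.~5]{chen}. The leader's objective is not even quasi-convex. The key step is an exchange argument which confines its nonconvexity to one real parameter. Theorem~\ref{thm:hard} shows that polynomial dependence on $1/\epsilon$ cannot be replaced by polynomial dependence on $\log(1/\epsilon)$ unless $\mathrm P=\mathrm{NP}$.

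For simultaneous play, the same algorithm gives a pure profile whose duality gap is within $2\epsilon R$ of the smallest one possible in the given instance. This smallest gap is at most $k\lmax$, and the constant is sharp (Proposition~\ref{pro:floor}). To go lower the players must randomize. In Theorem~\ref{thm:ogda} they run OGDA on a polytope of dimension $\poly((\log n)/\epsilon)$. The last iterate still converges linearly, and all the error terms of \cite[Theorem~4]{chen} are replaced by $\epsilon k\lmax$.

Our polynomials in $1/\epsilon$ have higher degree than the $1/\epsilon^2$ rounds that suffice for an affine payoff, and we have not tried to minimize them.

\subsubsection{Related Work}

\paragraph{Optimizing Internal Opinions.}
Sun and Zhang~\cite{sun} study a single player who resets a few internal opinions. Dhamal et al.~\cite{dhamal} study two camps whose investments act on opinions linearly or concavely. We know of no earlier approximation scheme for the leader in the clipped game.

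\paragraph{Mixed Equilibria of Blotto Games.}
Our game is a Colonel Blotto game whose battlefields are difference-form contests~\cite{che}. Discrete Blotto games can be solved by linear programming~\cite{ahmadinejad}, in particular over flows in a layered graph~\cite{flows}, and approximately by no-regret learning~\cite{beaglehole}. Since $f$ is Lipschitz, discretizing it and solving such a program gives approximate mixed equilibria in polynomial time, with a dimension that grows polynomially in $n$. Bichler and Ghosh~\cite{bichler} recently gave a near-linear-time approximation scheme for continuous winner-take-all Blotto. They reduce the number of battlefields by rescaling bids, which the clipped payoff does not allow. None of these results solves the leader's problem, because the follower sees the realized move. In Section~\ref{sec:learning} we use the flows of~\cite{flows} and Birg\'e's partition for monotone sequences~\cite{birge}.

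\paragraph{Pure Maximin Strategies and Knapsack Adversaries.}
The closest algorithmic work is that of Behnezhad et al.~\cite{beyond}, who give approximation schemes for winner-take-all Blotto strategies of bounded support. In the continuous version of that game, the pure strategies securing a given payoff form a convex set. This fails in our game. Once the exchange argument has restored it, we use weight rounding and symmetry, as they do. Combining a linear program with a knapsack dynamic program, and reducing from \textsc{Partition}, are ideas used by Elkind et al.~\cite{elkind} for the least core of weighted voting games.

\paragraph{Last-Iterate Convergence.}
We take the convergence rates of OGDA from Wei et al.~\cite{wei} and Cai et al.~\cite{cai}. Our contribution to the learning result is the small bilinear game to which these rates are applied.

\section{Preliminaries}
A network on $n\ge2$ nodes has weights $w_{ij}\ge0$ with $w_{ii}>0$. For internal opinions $s\in[-1,1]^n$, the expressed opinions at equilibrium are the unique solution of
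\begin{equation}\label{eq:fj}
w_{ii}(z_i-s_i)+\sum_{j\ne i}w_{ij}(z_i-z_j)=0\qquad(1\le i\le n).
\end{equation}
The solution is $z=Qs$ for a row-stochastic matrix $Q$ (see \cite{gionis,chen}). Hence $\sum_iz_i=\ell^\top s$, where $\ell=Q^\top\mathbf 1$ is the vector of \emph{influences}. It is nonnegative and sums to $n$. It is found by solving one linear system, and we treat it as part of the input. The next lemma, proved in Appendix~\ref{app:real}, lets us specify examples by their influences.

\begin{lemma}\label{lem:real}
Every positive rational vector $\ell$ with $\sum_i\ell_i=n$ is the influence vector of a network with all $w_{ii}=1$, which can be constructed in polynomial time.
\end{lemma}

\subsection{Competitive Opinion Optimization}
For budgets $k_1,k_2>0$, the strategy sets are $\mathcal X=\{x\in\mathbb R^n:\|x\|_1\le k_1\}$ and $\mathcal Y=\{y\in\mathbb R^n:\|y\|_1\le k_2\}$. The min player pays the max player
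\[
f(x,y)=\sum_i\ell_i\min\{1,\max\{-1,s_i+x_i+y_i\}\}.
\]
Put $\kappa=\max\{k_1/k_2,k_2/k_1\}$. The model of~\cite{chen} has $k_1=k_2=k$.

Since $f$ is nondecreasing in every coordinate, neither player loses by restricting to $x\le0$ and $y\ge0$. We rescale by setting
\[
p=(\mathbf 1+s)/2,\qquad u=-x/2,\qquad v=y/2,\qquad A=k_1/2,\qquad B=k_2/2.
\]
Strategies are now vectors $u,v\ge0$ with $\|u\|_1\le A$ and $\|v\|_1\le B$. Let $\sigma(z)=\min\{1,\max\{0,z\}\}$, and call $\sigma(p_i-u_i+v_i)$ the \emph{level} of node $i$. Then $f(x,y)=f(0,0)+2g(u,v)$, where
\[
g(u,v)=\sum_i\ell_i\gamma_i,\qquad\gamma_i=\sigma(p_i-u_i+v_i)-p_i .
\]
The leader minimizes $\phi(u)=\max_vg(u,v)$. If $u_i\ge p_i$, we call $u_i-p_i$ the \emph{buffer} of node $i$. The follower must pay it before the level starts to rise. We write $u(S)=\sum_{i\in S}u_i$.

\subsection{Performance Measures}
The leader's benchmark is $\val=\min_x\max_yf(x,y)$. For simultaneous play we use the duality gap
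\[
\alpha_f(x,y)=\max_{y'\in\mathcal Y}f(x,y')-\min_{x'\in\mathcal X}f(x',y),
\]
with expected payoffs when the strategies are mixed. Its minimum over pure profiles is $\alpha^*=\val-\max_y\min_xf(x,y)$.

Let $W_+=\max_vg(0,v)$, $W_-=-\min_ug(u,0)$ and $W=W_++W_-$. Then $R=2W$, and $W$ is found by two greedy passes over the nodes sorted by influence. Since $|\gamma_i|\le\sigma(p_i+v_i)-\sigma(p_i-u_i)$, every profile satisfies
\begin{equation}\label{eq:range}
\sum_i\ell_i|\gamma_i|\le W,\qquad\sum_i|\gamma_i|\le\min\{n,A+B\}.
\end{equation}
We also have
\begin{equation}\label{eq:W}
\lmax\min\{A,B,1\}\le W\le\lmax\min\{n,A+B\},
\end{equation}
where the lower bound comes from spending only on a most influential node.

We use the following known rates for OGDA, whose update is displayed in Algorithm~\ref{alg:ogda}.

\begin{theorem}[\cite{wei,cai}]\label{thm:known}
Let $\mathcal P$ be a polytope of Euclidean diameter at most $D$, and let $\|H\|_2\le L$. Run OGDA with step size $1/(8L)$ on the payoff $\mu^\top H\nu$ over $\mathcal P\times\mathcal P$. The duality gap of the $t$-th iterate is at most $c\rho^t$, where $c$ and $\rho<1$ depend on $H$, $\mathcal P$ and $L$~\cite{wei}. It is also $O(LD^2/\sqrt t)$, with an absolute constant~\cite{cai}.
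\end{theorem}

\section{Deterministic Algorithm for the Leader's Strategy}\label{sec:leader}
A no-regret approach ends by averaging strategies, and in the clipped game averaging can hurt. Take $\ell=(3,3,1,1)$ up to scaling, $p=(0,0,1,1)$ and $A=B=3/2$. Checking whether the follower raises zero, one or two of the first two nodes gives
\[
\phi(\tfrac14,\tfrac14,\tfrac12,\tfrac12)=\phi(\tfrac34,\tfrac34,0,0)=\tfrac94,\qquad\phi(\tfrac12,\tfrac12,\tfrac14,\tfrac14)=\tfrac52 .
\]
The third strategy is the midpoint of the first two, so $\phi$ is not quasi-convex. We therefore begin with the structure of an optimal strategy.

\subsection{Searching over Normal Strategies}
For the moment, let the influences be any positive numbers. Group the nodes into classes $K_1,\dots,K_C$ of equal influence $\lambda_1>\dots>\lambda_C$. Put $n_c=|K_c|$, $P_c=p(K_c)$ and $\lambda_{C+1}=P_{C+1}=0$.

A triple $(m,a,d)$ is \emph{admissible} if $m\in\{1,\dots,C+1\}$, $0\le a\le P_m$, $d\in\mathbb R_{\ge0}^C$, $d_c=0$ for $c\ge m$, and
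\[
\sum_{c<m}(P_c+n_cd_c)+a\le A .
\]
It defines the \emph{normal strategy} $u(m,a,d)$, which spends on a node $i\in K_c$ the amount
\[
u_i=\begin{cases}p_i+d_c&\text{if }c<m,\\ ap_i/P_m&\text{if }c=m\quad(\text{zero if }P_m=0),\\ 0&\text{if }c>m.\end{cases}
\]
The leader thus pushes the most influential classes to level $0$ and gives each a uniform buffer. She lowers one more class without a buffer and ignores the rest. The total room for raising the levels of class $c$ is then $h_c=n_c$ for $c<m$, $h_m=n_m-P_m+a$, and $h_c=n_c-P_c$ for $c>m$.

\begin{proposition}[Normal form]\label{pro:normal}
Some normal strategy minimizes $\phi$. Every admissible triple satisfies
\[
\phi(u(m,a,d))=\Gamma(m,a,d)-\sum_{c<m}\lambda_cP_c-\lambda_ma,
\]
where
\begin{equation}\label{eq:gamma}
\Gamma(m,a,d)=\max\Big\{\sum_{c=1}^C\lambda_cz_c:\ 0\le z_c\le h_c,\ \ \sum_{c=1}^C\big(z_c+d_c\lceil z_c\rceil\big)\le B\Big\}.
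\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:normal}. The pair $(m,a)$ only records how far the leader has advanced through the sorted nodes, so it can be searched on a one-dimensional grid. Once it is fixed, the cost of each response in \eqref{eq:gamma} is linear in $d$.

\paragraph{Algorithm Design.}
Let $\eta=\epsilon/6$. We first reduce the number of classes. Discard the nodes with $\ell_i\le\tau:=\eta W/\min\{n,A+B\}$. Then repeatedly take the smallest influence $\lambda$ among the remaining ungrouped nodes, make a class of those with $\ell_i\le(1+\eta)\lambda$, and give them all influence $\lambda$. We call the result the \emph{rounded game}. From now on the classes refer to it, while $W$ refers to the original game.

Next we measure the follower's gains in units of $\Delta=\eta W/C$. Let $\Gamma_\Delta$ be the maximum in \eqref{eq:gamma} when every $\lambda_cz_c$ must be a multiple of $\Delta$. For an integer $N\ge1$, the program $\mathrm{LP}(m,a,N)$ has variables $d$ and $\pi(c,j)$ for $0\le c\le C$ and $0\le j\le N$:
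\[
\begin{aligned}
\text{maximize}\quad&\pi(C,N)\\
\text{subject to}\quad&(m,a,d)\text{ admissible},\qquad\pi(0,0)=0,\qquad\pi(C,N)\le B+1,\\
&\pi(c,j')\le\pi(c-1,j)+z+d_c\lceil z\rceil .
\end{aligned}
\]
The last constraint is imposed for all $1\le c\le C$ and $0\le j\le j'\le N$ such that the constant $z=(j'-j)\Delta/\lambda_c$ is at most $h_c$. The program chooses buffers that make a gain of $N\Delta$ as expensive as possible.

\begin{algorithm}[ht]
\caption{Approximation scheme for the leader's strategy}\label{alg:leader}
\begin{algorithmic}[1]
\STATE Sort the nodes by influence, compute $W$, and form the rounded game.
\FOR{each $(m,a)$ such that $(m,a,0)$ is admissible and $\lambda_ma$ is a multiple of $\eta W$}
\STATE By binary search, find the least $N\in\{1,\dots,\lfloor C/\eta\rfloor+1\}$ for which $\mathrm{LP}(m,a,N)$ has value greater than $B$. Take $d$ from an optimal solution of that program.
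\STATE Give $(m,a,d)$ the score $(N-1)\Delta-\sum_{c<m}\lambda_cP_c-\lambda_ma$.
\ENDFOR
\STATE For a triple of least score, let $\hat u=u(m,a,d)$, with zeros on the discarded nodes. Return $\hat x=-2\hat u$.
\end{algorithmic}
\end{algorithm}

\subsection{Equilibrium Strategy Analysis}
Two lemmas control the two roundings. Their proofs are in Appendix~\ref{app:lemmas}. Throughout, $0<\epsilon\le1/2$.

\begin{lemma}\label{lem:round}
The rounded game has $1\le C\le n$ classes, and $C=O(\epsilon^{-1}\log(n\kappa/\epsilon))$. Its payoff $\tilde g$, with influence zero on the discarded nodes, satisfies $|g-\tilde g|\le2\eta W$ at every profile.
\end{lemma}

\begin{lemma}\label{lem:lp}
Every admissible triple satisfies $\Gamma-\eta W\le\Gamma_\Delta\le\Gamma$. The search in Step~3 succeeds, and its output satisfies
\[
(N-1)\Delta=\Gamma_\Delta(m,a,d)=\min_{d'}\Gamma_\Delta(m,a,d'),
\]
where the minimum is over all $d'$ with $(m,a,d')$ admissible.
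\end{lemma}

Together with the normal form they yield the main theorem, proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
For every network, all internal opinions and all budgets $k_1,k_2>0$, Algorithm~\ref{alg:leader} returns $\hat x\in\mathcal X$ with
\[
\max_{y\in\mathcal Y}f(\hat x,y)\le\val+\epsilon R .
\]
It forms and solves $O((C+1/\epsilon)\log(C/\epsilon))$ linear programs, each with $O(C^3/\epsilon^2)$ variables and constraints, where $C\le n$ and $C=O(\epsilon^{-1}\log(n\kappa/\epsilon))$. The remaining work is $O(n\log n)$ arithmetic operations and comparisons. In particular, on rational inputs, a strategy with $\max_yf(\hat x,y)\le\val+\epsilon$ can be found deterministically in time polynomial in the input length and $1/\epsilon$.
\end{theorem}

Geometric convergence to the optimum, with polynomial work per step and a polynomial number of steps per digit, is ruled out by the next theorem. It concerns finding a strategy, which could in principle be easier than computing $\val$. The proof, in Appendix~\ref{app:hard}, reads the answer to a \textsc{Partition} instance from one coordinate of any nearly optimal strategy.

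\begin{theorem}\label{thm:hard}
Unless $\mathrm P=\mathrm{NP}$, no algorithm finds $x\in\mathcal X$ with $\max_yf(x,y)\le\val+\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$, even when $k_1=k_2$. The same holds for finding a pure profile with $\alpha_f(x,y)\le\alpha^*+\epsilon$.
\end{theorem}

\section{Multiagent Learning: Simultaneous Play with Clipping}\label{sec:learning}
In this section $k_1=k_2=k$, so $A=B=k/2$.

\subsection{The Best Duality Gap of Pure Profiles}
Replacing $s$ by $-s$ exchanges the roles of the players, so Theorem~\ref{thm:main} applies to the max player too. Adding the two guarantees gives the following.

\begin{corollary}
Two runs of Algorithm~\ref{alg:leader} give a pure profile with $\alpha_f(\hat x,\hat y)\le\alpha^*+2\epsilon R$.
\end{corollary}

No dynamics on $\mathcal X\times\mathcal Y$ can go below $\alpha^*$. Appendix~\ref{app:floor} determines how large it can be.

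\begin{proposition}[Sharp bound on the pure gap]\label{pro:floor}
We have
\[
\alpha^*\le\min\{R,\,2k\lmax-R\}\le k\lmax .
\]
In particular, $\alpha^*=0$ if $\ell=\mathbf 1$ and $k\le n-|\sum_is_i|$. Conversely, if $s=-\mathbf 1$ and $r\ge\lceil k/2\rceil$ nodes have influence $\lmax$, then $\alpha^*\ge(1-\lceil k/2\rceil/r)\,k\lmax$.
\end{proposition}

Taking $\ell=\mathbf 1$ and $n\to\infty$ shows that the constant in $k\lmax$ cannot be lowered. Taking $k=r=2$ and $\lmax$ close to $n/2$ shows that no function of $k$ alone bounds $\alpha^*$ on general networks.

\subsection{Convergence Results for OGDA on Mixed Strategies}
We now build a small family of mixed strategies that contains an approximate best response to each of its members. In this subsection $\eta=\epsilon/14$. With $q_i=1-p_i$ we have $\gamma_i=\min\{q_i,\max\{-p_i,v_i-u_i\}\}$.

\paragraph{Types.}
Round $\ell_i$ down to a multiple $\bar\ell_i$ of $\eta\lmax$. Round $p_i$ and $q_i$ down to points $\bar p_i$ and $\bar q_i$ of the grid
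\[
\{0\}\cup\{A(1-\eta)^j:\ j=0,1,\dots,\lceil\eta^{-1}\ln(n/\eta)\rceil\}.
\]
The \emph{type} of node $i$ is $\theta=(\bar\ell_i,\bar p_i,\bar q_i)$. Let $n_\theta$ be the number of nodes of this type, and put $\bar g_\theta(z)=\bar\ell_i\min\{\bar q_i,\max\{-\bar p_i,z\}\}$.

\paragraph{Blocks.}
For each type, cut the positions $1,\dots,n_\theta$ into consecutive blocks, where the block starting at $r$ ends at $\min\{n_\theta,\lfloor(1+\eta)r\rfloor\}$. Successive starting points grow by a factor greater than $1+\eta$, so a type has $O(\eta^{-1}\log n)$ blocks. List the blocks of all types as $I_1,\dots,I_M$. Then
\[
M\le n\qquad\text{and}\qquad M=O(\epsilon^{-4}\log^3(n/\epsilon)).
\]
Let $J=\lceil M/\eta\rceil$. A \emph{plan} is a vector of nonnegative integers $(j_1,\dots,j_M)$ with sum at most $J$. To play it, a player puts $j_bA/(J|I_b|)$ on each position of $I_b$. She then matches the positions of each type to the nodes of that type by a private, uniformly random bijection. Every realization respects her budget.

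\paragraph{Flows.}
Consider the graph with vertices $(b,r)$ for $0\le b\le M$ and $0\le r\le J$, and arcs $(b-1,r)\to(b,r+j)$ for $j\ge0$. Plans correspond to paths from $(0,0)$ to the last layer. Let $\mathcal P$ be the polytope of unit flows from $(0,0)$ to the last layer. It has $E=O(M^3/\epsilon^2)$ coordinates, one for each arc. A flow defines a random path, which leaves each vertex along an arc chosen in proportion to its flow. We identify the flow with the resulting mixed strategy.

Let arc $e$ assign $j$ units to $I_b$, and let arc $e'$ assign $j'$ units to $I_{b'}$. If both blocks have type $\theta$, set
\[
H_{ee'}=\frac{|I_b|\,|I_{b'}|}{n_\theta}\;\bar g_\theta\Big(\frac{j'A}{J|I_{b'}|}-\frac{jA}{J|I_b|}\Big).
\]
Otherwise set $H_{ee'}=0$. Let $\alpha_H$ be the duality gap of $\mu^\top H\nu$ on $\mathcal P\times\mathcal P$. The following is proved in Appendix~\ref{app:kernel}.

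\begin{proposition}[$H$ as an approximation of $f$]\label{pro:kernel}
For all $\mu,\nu\in\mathcal P$,
\[
\alpha_f(\mu,\nu)\le2\alpha_H(\mu,\nu)+\epsilon k\lmax .
\]
Moreover, $\|H\|_2\le L:=EA\lmax$, and $\mathcal P$ has diameter at most $\sqrt{2M}$.
\end{proposition}

\begin{algorithm}[ht]
\caption{OGDA on flows}\label{alg:ogda}
\begin{algorithmic}[1]
\STATE Choose any $\mu_0=\hat\mu_1\in\mathcal P$ and $\nu_0=\hat\nu_1\in\mathcal P$. Let $\beta=1/(8L)$, and let $\Pi$ be the Euclidean projection onto $\mathcal P$.
\FOR{$t=1,2,\dots$}
\STATE The players play $\mu_t=\Pi(\hat\mu_t-\beta H\nu_{t-1})$ and $\nu_t=\Pi(\hat\nu_t+\beta H^\top\mu_{t-1})$.
\STATE They update $\hat\mu_{t+1}=\Pi(\hat\mu_t-\beta H\nu_t)$ and $\hat\nu_{t+1}=\Pi(\hat\nu_t+\beta H^\top\mu_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsubsection{Last-Iterate Convergence}
Each player's update uses only her own gradient. Substituting the two rates of Theorem~\ref{thm:known} into Proposition~\ref{pro:kernel}, with $LD^2=O(k\lmax M^4/\epsilon^2)$, proves the following.

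\begin{theorem}\label{thm:ogda}
For every network and all internal opinions, Algorithm~\ref{alg:ogda} works in dimension $O(M^3/\epsilon^2)=\poly((\log n)/\epsilon)$, and its iterates satisfy
\[
\alpha_f(\mu_t,\nu_t)\le\epsilon k\lmax+\min\Big\{c\rho^t,\ O\Big(\frac{k\lmax M^4}{\epsilon^2\sqrt t}\Big)\Big\}.
\]
Here $c$ and $\rho<1$ depend on the instance and on $\epsilon$, while the constant in $O(\cdot)$ is absolute. The gap is measured against all deviations in $\mathcal X$ and $\mathcal Y$.
\end{theorem}

\section{Discussions and Future Work}
Theorems~\ref{thm:main} and~\ref{thm:hard} show that the leader's problem, like knapsack, is hard to solve exactly and has a fully polynomial approximation scheme. The best exponent of $1/\epsilon$ remains open. Our hardness proof concerns pure strategies, and we do not know whether mixed equilibria of this game can be computed in time polynomial in $\log(1/\epsilon)$.

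The exchange argument relies on a unit of either budget having the same effect at a given node. It would be interesting to know whether an approximation scheme survives when the players have different costs at different nodes, or when the objective is not linear in the expressed opinions.

\begin{thebibliography}{99}
\bibitem{ahmadinejad} A. Ahmadinejad, S. Dehghani, M. Hajiaghayi, B. Lucier, H. Mahini, S. Seddighin. From duels to battlefields: Computing equilibria of Blotto and other games. \emph{Math. Oper. Res.} 44(4), 2019.
\bibitem{beaglehole} D. Beaglehole, M. Hopkins, D. Kane, S. Liu, S. Lovett. Sampling equilibria: Fast no-regret learning in structured games. In \emph{SODA}, 2023.
\bibitem{beyond} S. Behnezhad, A. Blum, M. Derakhshan, M. Hajiaghayi, C. H. Papadimitriou, S. Seddighin. Optimal strategies of Blotto games: Beyond convexity. In \emph{EC}, 2019.
\bibitem{flows} S. Behnezhad, S. Dehghani, M. Derakhshan, M. Hajiaghayi, S. Seddighin. Faster and simpler algorithm for optimal strategies of Blotto game. In \emph{AAAI}, 2017.
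\bibitem{bichler} M. Bichler, A. Ghosh. Efficient equilibrium computation in Colonel Blotto games. arXiv:2611.05221, 2026.
\bibitem{bindel} D. Bindel, J. Kleinberg, S. Oren. How bad is forming your own opinion? In \emph{FOCS}, 2011.
\bibitem{birge} L. Birg\'e. On the risk of histograms for estimating decreasing densities. \emph{Ann. Statist.} 15(3), 1987.
\bibitem{cai} Y. Cai, A. Oikonomou, W. Zheng. Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities. arXiv:2204.09228, 2022.
\bibitem{che} Y.-K. Che, I. Gale. Difference-form contests and the robustness of all-pay auctions. \emph{Games Econ. Behav.} 30, 2000.
\bibitem{chen} P.-A. Chen, C.-J. Lu, C.-C. Lin, K.-W. Fu. Multiagent learning for competitive opinion optimization. arXiv:1803.01792 (revised version).
\bibitem{degroot} M. H. DeGroot. Reaching a consensus. \emph{J. Amer. Statist. Assoc.} 69, 1974.
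\bibitem{dhamal} S. Dhamal, W. Ben-Ameur, T. Chahed, E. Altman. Optimal investment strategies for competing camps in a social network: A broad framework. \emph{IEEE Trans. Netw. Sci. Eng.} 6(4), 2019.
\bibitem{elkind} E. Elkind, L. A. Goldberg, P. W. Goldberg, M. Wooldridge. On the computational complexity of weighted voting games. \emph{Ann. Math. Artif. Intell.} 56, 2009.
\bibitem{friedkin} N. E. Friedkin, E. C. Johnsen. Social influence and opinions. \emph{J. Math. Sociol.} 15, 1990.
\bibitem{garey} M. R. Garey, D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{gionis} A. Gionis, E. Terzi, P. Tsaparas. Opinion maximization in social networks. In \emph{SDM}, 2013.
\bibitem{sun} H. Sun, Z. Zhang. Opinion optimization in directed social networks. In \emph{AAAI}, 2023.
\bibitem{wei} C.-Y. Wei, C.-W. Lee, M. Zhang, H. Luo. Linear last-iterate convergence in constrained saddle-point optimization. In \emph{ICLR}, 2021.
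\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}
Let $\beta=\frac12\min_i\ell_i\le\frac12$ and $\theta_j=(\ell_j-\beta)/(n(1-\beta))$, so that $\theta$ is a probability vector. Set $w_{ii}=1$ and $w_{ij}=(1-\beta)\theta_j/\beta$ for $j\ne i$. Then \eqref{eq:fj} becomes $z_i=\beta s_i+(1-\beta)\theta^\top z$. Averaging with weights $\theta_i$ gives $\theta^\top z=\theta^\top s$. Hence $\sum_iz_i=\beta\sum_is_i+n(1-\beta)\theta^\top s=\ell^\top s$. \qed

\section{Proof of Proposition~\ref{pro:normal}}\label{app:normal}

\paragraph{Step 1: an exchange.}
Suppose that $i\ne j$, $\ell_i\ge\ell_j$ and $0<\delta\le\min\{p_i-u_i,u_j\}$. Let $u'$ be obtained from $u$ by moving $\delta$ from $j$ to $i$. We claim that $\phi(u')\le\phi(u)$.

Given a response $v'$ to $u'$, put $\delta'=\min\{\delta,v'_i\}$, and obtain $v$ from $v'$ by moving $\delta'$ from $i$ to $j$. The vectors $z=p-u+v$ and $z'=p-u'+v'$ agree outside $\{i,j\}$, and
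\[
z_i=z'_i+(\delta-\delta'),\qquad z_j=z'_j-(\delta-\delta').
\]
If $\delta'=\delta$, the two payoffs are equal. Otherwise $v_i=0$, so $z_i=p_i-u_i\in[\delta,1]$ and $z'_i\in[0,1]$. Node $i$ is then clipped in neither profile. As $\sigma$ is $1$-Lipschitz,
\[
g(u,v)-g(u',v')\ge(\ell_i-\ell_j)(\delta-\delta')\ge0 .
\]
This proves the claim.

\paragraph{Step 2: the order of spending.}
The minimizers of the continuous function $\phi$ form a nonempty compact set. Choose one, $u$, that maximizes
\[
\Psi(u)=\sum_{c=1}^C(C+1-c)\sum_{i\in K_c}\min\{u_i,p_i\}.
\]
Let $K_m$ be the first class containing a node $i$ with $u_i<p_i$, and let $m=C+1$ if there is none. Suppose that a node $j$ of a later class had $u_j>0$, or that a node $j\in K_m$ had $u_j>p_j$. A small transfer from $j$ to $i$ would increase $\Psi$, and by Step~1 it would preserve optimality. This is impossible. Hence $u\ge p$ on $I=K_1\cup\dots\cup K_{m-1}$, $u\le p$ on $K_m$, and $u=0$ on the later classes.

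\paragraph{Step 3: equal buffers.}
The level of a node in $I$ depends only on its buffer and on the follower's spending there. Permuting the buffers within the classes $K_1,\dots,K_{m-1}$ therefore preserves both $\|u\|_1$ and $\phi(u)$. Let $\bar u$ be the average of all strategies obtained by such permutations. It is feasible, agrees with $u$ outside $I$, and has a uniform buffer $d_c$ on each class $c<m$.

Let $v$ be a best response to $\bar u$, and let $S$ be the set of nodes of $I$ whose level is positive under $(\bar u,v)$. Some permuted strategy $u'$ has $u'(S)\le\bar u(S)$. Define
\[
v'_i=v_i+u'_i-\bar u_i\ \ (i\in S),\qquad v'_i=0\ \ (i\in I\setminus S),\qquad v'_i=v_i\ \ (i\notin I).
\]
For $i\in S$ we have $v_i>\bar u_i-p_i$, so $v'_i>u'_i-p_i\ge0$. Also $\|v'\|_1\le\|v\|_1$. Every node has the same level under $(u',v')$ as under $(\bar u,v)$. Thus $\phi(\bar u)\le\phi(u')=\phi(u)$, and $\bar u$ is optimal.

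\paragraph{Step 4: the follower's problem.}
Consider any strategy that has uniform buffers $d_c$ on the classes $c<m$, is at most $p$ on $K_m$ with total $a$ there, and is zero afterwards. Against $v=0$ its payoff is $-\sum_{c<m}\lambda_cP_c-\lambda_ma$.

Suppose the follower raises the sum of the levels in class $c$ by $z_c\in[0,h_c]$, gaining $\lambda_cz_c$. If $c\ge m$, there are no buffers and the least cost is $z_c$. If $c<m$, at least $\lceil z_c\rceil$ nodes must end at a positive level, and each costs at least its level plus $d_c$. The least cost is then $z_c+d_c\lceil z_c\rceil$, attained by filling the nodes one at a time. This proves the formula for $\phi$.

The formula depends on the spending in $K_m$ only through $a$. So we may redistribute the spending of $\bar u$ on $K_m$ in proportion to $p$, which gives an optimal normal strategy. \qed

\section{Proofs of Lemmas~\ref{lem:round} and~\ref{lem:lp}}\label{app:lemmas}

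\paragraph{Lemma~\ref{lem:round}.}
By \eqref{eq:W}, $\tau\le\eta\lmax$, so some node is kept. By \eqref{eq:W} again,
\[
\frac{\lmax}{\tau}\le\frac{\min\{n,A+B\}}{\eta\min\{A,B,1\}}\le\frac{\max\{n,1+\kappa\}}{\eta}.
\]
The class influences lie in $(\tau,\lmax]$, and consecutive ones differ by a factor greater than $1+\eta$. This bounds $C$. Every influence is lowered by at most $\eta\ell_i+\tau$, so \eqref{eq:range} gives $|g-\tilde g|\le\eta W+\tau\min\{n,A+B\}=2\eta W$. \qed

\paragraph{Lemma~\ref{lem:lp}.}
The cost $z+d_c\lceil z\rceil$ is nondecreasing in $z$. Rounding every gain $\lambda_cz_c$ down to a multiple of $\Delta$ therefore preserves feasibility, and it loses at most $C\Delta=\eta W$. This proves the first assertion.

Fix an admissible $d$. Regard each constraint of the last family as an arc $(c-1,j)\to(c,j')$ of length $z+d_c\lceil z\rceil\ge0$. Let $\operatorname{dist}(c,j)$ be the distance from $(0,0)$, possibly infinite. Summing constraints along a path gives $\pi(C,N)\le\min\{B+1,\operatorname{dist}(C,N)\}$. The feasible choice $\pi=\min\{B+1,\operatorname{dist}\}$ attains this bound.

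The number $\operatorname{dist}(C,N)$ is the least cost of gaining exactly $N\Delta$ with class gains that are multiples of $\Delta$. A larger gain of this kind can be reduced to $N\Delta$ without raising its cost. Hence $\operatorname{dist}(C,N)>B$ if and only if $\Gamma_\Delta(m,a,d)<N\Delta$.

It follows that the program has value greater than $B$ exactly when some admissible $d$ has $\Gamma_\Delta(m,a,d)\le(N-1)\Delta$. In that case every optimal solution supplies such a $d$. The condition is monotone in $N$, and the least $N\ge1$ satisfying it has $(N-1)\Delta=\min_{d'}\Gamma_\Delta(m,a,d')$. Finally, $\Gamma$ is a difference of two values of $\tilde g$, and lowering influences does not increase $W_+$ or $W_-$. So $\Gamma\le W=C\Delta/\eta$, and this least $N$ is in the range searched. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Let $\tilde\phi(u)=\max_v\tilde g(u,v)$. Spending on discarded nodes has no effect on $\tilde g$, so by Proposition~\ref{pro:normal} some $u(m^*,a^*,d^*)$ minimizes $\tilde\phi$.

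Let $a'\in[0,a^*]$ be largest such that $\lambda_{m^*}a'$ is a multiple of $\eta W$. Then $(m^*,a',d^*)$ is admissible, and the algorithm examines $(m^*,a')$. Replacing $a^*$ by $a'$ changes every payoff by at most $\lambda_{m^*}(a^*-a')\le\eta W$. By Lemma~\ref{lem:lp} and Proposition~\ref{pro:normal}, the score computed for $(m^*,a')$ is at most
\[
\tilde\phi(u(m^*,a',d^*))\le\min\tilde\phi+\eta W .
\]
By the same two results, $\tilde\phi(\hat u)$ exceeds the least score by at most $\eta W$. Hence $\tilde\phi(\hat u)\le\min\tilde\phi+2\eta W$. Applying Lemma~\ref{lem:round} twice gives
\[
\phi(\hat u)\le\min\phi+6\eta W=\min\phi+\epsilon W .
\]
Since $f=f(0,0)+2g$ and $R=2W$, this is the claimed guarantee.

We now count the work. For each $m\le C$ with $\sum_{c<m}P_c\le A$, the largest admissible $a$ is $\bar a_m=\min\{P_m,A-\sum_{c<m}P_c\}$. One feasible strategy lowers every such class by $\bar a_m$ simultaneously, so $\sum_m\lambda_m\bar a_m\le W$. The loop therefore examines at most $C+1+1/\eta$ pairs. Each needs $O(\log(C/\eta))$ programs with $O(CN^2)=O(C^3/\eta^2)$ variables and constraints. Sorting, computing $W$ and the class totals, and writing $\hat x$ take $O(n\log n)$ operations.

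On rational inputs all coefficients have polynomial encoding length, and linear programming takes polynomial time. Since $R\le2n$, accuracy $\epsilon/(2n)$ gives absolute error at most $\epsilon$. \qed

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
Let $b_1,\dots,b_{2h}$ be integers with sum zero, and let $\omega=\min_{|S|=h}|b(S)|$. Deciding whether $\omega=0$ is NP-complete. Indeed, it is \textsc{Partition} into halves of equal cardinality~\cite[SP12]{garey} after each input $c_i$ is replaced by $2hc_i-\sum_jc_j$. Put
\[
\Lambda=h+\sum_i|b_i|,\qquad\xi=\frac1{1000\Lambda^2},\qquad\zeta=\xi^2\Lambda^2=\frac{\xi}{1000}.
\]
Create \emph{items} $i=1,\dots,2h$ with $\ell_i=1+\xi b_i$ and $p_i=0$, and a node $0$ with $\ell_0=1/3$ and $p_0=\xi$. Set $A=B=2h-\xi$. Multiplying the influences by a factor greater than $1$ makes their sum $2h+1$, and Lemma~\ref{lem:real} then supplies a network. This only enlarges payoff differences, so we argue with the unscaled influences.

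Let $F(u,v)=\sum_{i=0}^{2h}\ell_i\sigma(p_i-u_i+v_i)-h$, which differs from $g$ by a constant. Let $\Phi(u)=\max_vF(u,v)$ and $\Phi^*=\min\Phi$. For a strategy $u$, put $r=\xi-u_0$. For a set $S$ of $h$ items, put $e(S)=h+u(S)-B$. This is the amount by which the cost of raising all of $S$ to level $1$ exceeds the follower's budget. With $S^c$ the set of the other items, $\|u\|_1\le A$ gives
\begin{equation}\label{eq:pair}
e(S)+e(S^c)\le r .
\end{equation}

\paragraph{Upper bounds on $\Phi^*$.}
For $r\in\{0,\xi\}$, consider the strategy
\[
u_0=\xi-r,\qquad u_i=\frac{A-u_0}{2h}+\frac32\xi b_i\quad(1\le i\le2h).
\]
It spends exactly $A$, and $u_i\ge1-3\xi\Lambda>0$ for every item. Fix a response $v$, and let $S$ be the set of items that end at a positive level.

If $|S|<h$, then $F\le-1+\xi\Lambda+\frac13<-\frac12$. If $|S|>h$, the buffers absorb at least $(h+1)(1-3\xi\Lambda)\ge h+0.994$ of the follower's budget, so $F\le(h-0.994)(1+\xi\Lambda)+\xi/3-h<-\frac12$.

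Let $|S|=h$. Then $e:=e(S)=\frac r2+\frac32\xi b(S)$, and $|e|\le2\xi\Lambda$. Let the levels in $S$ sum to $h-\delta$, where $\delta\ge0$. The follower spends at least $B+e-\delta$ on $S$, so $\delta\ge e$ and $v_0\le\delta-e$. Therefore
\[
F\le\xi b(S)-(1-\xi\Lambda)\delta+\frac{r+\delta-e}3 .
\]
The right side decreases in $\delta$. Substituting $\delta=\max\{e,0\}$ gives
\[
F\le\Big(\xi b(S)+\frac r3-\max\Big\{e,\frac e3\Big\}\Big)+2\zeta .
\]
For $r=0$ the bracket equals $-\xi|b(S)|/2\le-\xi\omega/2$. For $r=\xi$ it equals $-\xi\,|\frac16+\frac12b(S)|$, which is at most $-\xi/6$ because $b(S)$ is an integer. Both bounds exceed $-\frac12$, so
\begin{equation}\label{eq:upper}
\Phi^*\le\min\{-\xi/6,\,-\xi\omega/2\}+2\zeta .
\end{equation}

\paragraph{Two responses.}
Now let $u$ be arbitrary, let $|S|=h$, and let $e$ be any number with $e\ge e(S)$. Write $r_+=\max\{r,0\}$. If $0\le e\le1$, the follower can raise one item of $S$ to level $1-e$ and the others to level $1$. This gives
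\begin{equation}\label{eq:low1}
\Phi(u)\ge\xi b(S)+r_+/3-(1+\xi\Lambda)e .
\end{equation}
If $e\le0$ and $0\le r-e\le1$, she can raise all of $S$ to level $1$ and spend $-e$ on node $0$. This gives
\begin{equation}\label{eq:low2}
\Phi(u)\ge\xi b(S)+(r-e)/3 .
\end{equation}

\paragraph{The case $\omega=0$ and $u_0\ge\xi/2$.}
Here $r_+\le\xi/2$. Choose $S$ of size $h$ with $b(S)=b(S^c)=0$. By \eqref{eq:pair} we may assume $e(S)\le r_+/2$. Then \eqref{eq:low1} with $e=r_+/2$ gives $\Phi(u)\ge-\xi/12-\zeta$. By \eqref{eq:upper},
\[
\Phi(u)-\Phi^*\ge\xi/12-3\zeta>\xi/30 .
\]

\paragraph{The case $\omega\ge1$ and $u_0<\xi/2$.}
Here $\xi/2<r\le\xi$. Choose $S$ of size $h$ with $b(S)=\omega$, and put $e^*=\frac32\xi\omega+\frac r4\le2\xi\Lambda$. If $e(S)\le e^*$, then \eqref{eq:low1} gives $\Phi(u)\ge-\xi\omega/2+r/12-2\zeta$. Otherwise \eqref{eq:pair} gives $e(S^c)\le r-e^*<0$. Applying \eqref{eq:low2} to $S^c$ with $e=r-e^*$ then gives $\Phi(u)\ge-\xi\omega+e^*/3=-\xi\omega/2+r/12$. In both cases, by \eqref{eq:upper},
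\[
\Phi(u)-\Phi^*\ge\xi/24-4\zeta>\xi/30 .
\]

\paragraph{Conclusion.}
If $\Phi(u)\le\Phi^*+\xi/30$, then $\omega=0$ holds exactly when $u_0<\xi/2$. Take $\epsilon=\xi/30$, so that $\log(1/\epsilon)$ is polynomial in the input length. Any $x$ with $\max_yf(x,y)\le\val+\epsilon$ yields such a $u$, namely $u_i=\max\{-x_i,0\}/2$. This proves the first assertion. A pure profile with $\alpha_f(x,y)\le\alpha^*+\epsilon$ satisfies $\max_{y'}f(x,y')\le\val+\epsilon$, which proves the second. \qed

\section{Proof of Proposition~\ref{pro:floor}}\label{app:floor}
Let $\psi(v)=\min_ug(u,v)$, so that the gap of $(u,v)$ is $2(\phi(u)-\psi(v))$. The profile $(0,0)$ has gap $2W=R$. If $u$ attains $W_-$ and $v$ attains $W_+$, then $\phi(u)\le-W_-+B\lmax$ and $\psi(v)\ge W_+-A\lmax$. This profile has gap at most $2k\lmax-R$. The smaller of the two bounds is at most their mean, $k\lmax$.

If $\ell=\mathbf 1$ and $k\le n-|\sum_is_i|$, then $A\le\sum_ip_i$ and $B\le n-\sum_ip_i$. So $R=2k$ and $\alpha^*=0$.

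For the lower bound we have $p=0$. Let $j=\lceil B\rceil$. For any $u$, some $j$ of the $r$ most influential nodes have total buffer at most $jA/r\le B$. The follower pays these buffers and spends the rest on raising these nodes, which have room $j\ge B$. Thus $\phi(u)\ge\lmax B(1-j/r)$. The min player can answer any $v$ with $u=v$, so $\psi(v)\le0$. Every gap is therefore at least $k\lmax(1-j/r)$. \qed

\section{Proof of Proposition~\ref{pro:kernel}}\label{app:kernel}
Let $\bar g(u,v)=\sum_i\bar g_{\theta(i)}(v_i-u_i)$, where $\theta(i)$ is the type of node $i$. This function is $\lmax$-Lipschitz in each argument for the $1$-norm.

\paragraph{Rounding to types.}
For $0\le z\le A$ we have
\[
0\le\min\{z,p_i\}-\min\{z,\bar p_i\}\le\eta z+\eta A/n .
\]
Indeed, the difference is zero if $p_i\ge A$. It is at most $p_i\le\eta A/n$ if $p_i$ lies below the least positive grid point. In the remaining case $\bar p_i\ge(1-\eta)p_i$. The same bound holds for $q_i$. Since $|v_i-u_i|\le A$ and $\sum_i|v_i-u_i|\le2A$, rounding $p$ and $q$ changes the payoff by at most $3\eta A\lmax$. Rounding $\ell$ changes it by at most $2\eta A\lmax$. Hence
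\begin{equation}\label{eq:types}
|g-\bar g|\le5\eta A\lmax .
\end{equation}

\paragraph{Bilinearity.}
A node of type $\theta$ lands in the min player's block $I_b$ of that type with probability $|I_b|/n_\theta$. Independently, it lands in the max player's block $I_{b'}$ with probability $|I_{b'}|/n_\theta$. The random path of a flow uses each arc with probability equal to its flow, and the two paths are independent. Summing over nodes shows that the expected value of $\bar g$ under $(\mu,\nu)$ is $\mu^\top H\nu$.

\paragraph{Deviations are close to plans.}
Fix $\mu\in\mathcal P$ and any strategy $v$. The mixed strategy $\mu$ is invariant under permutations within types, so $\bar g(\mu,v)$ does not change when $v$ is permuted within types. We may thus assume that $v$ is nonincreasing along the positions of each type.

Replace each entry of $v$ by the minimum over its block. In a given type, the positions whose entries exceed a threshold $z\ge0$ form an initial segment $\{1,\dots,j\}$. If $j\ge1$, let $\{r,\dots,r'\}$ be the block containing $j$. The replacement removes positions from this segment only if $j<r'$, and then it removes $j-r+1\le r'-r\le\eta r\le\eta j$ of them. Integrating over $z$ and summing over types shows that $v$ changes by at most $\eta\|v\|_1\le\eta A$ in the $1$-norm.

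Now round each block total down to a multiple of $A/J$, keeping the entries of a block equal. This changes the vector by at most $MA/J\le\eta A$ and produces a plan. By permutation invariance, playing this plan with a random bijection gives the same payoff against $\mu$ as playing it in sorted order. Therefore
\[
\bar g(\mu,v)\le\max_{\nu'\in\mathcal P}\mu^\top H\nu'+2\eta A\lmax .
\]
With \eqref{eq:types}, this gives $\max_vg(\mu,v)\le\max_{\nu'}\mu^\top H\nu'+7\eta A\lmax$. The same argument gives $\min_ug(u,\nu)\ge\min_{\mu'}\mu'^\top H\nu-7\eta A\lmax$. Subtracting and multiplying by $2$,
\[
\alpha_f(\mu,\nu)\le2\alpha_H(\mu,\nu)+28\eta A\lmax=2\alpha_H(\mu,\nu)+\epsilon k\lmax .
\]

\paragraph{Norms.}
The argument of $\bar g_\theta$ in $H_{ee'}$ has absolute value at most $A/\min\{|I_b|,|I_{b'}|\}$. Since $|\bar g_\theta(z)|\le\lmax|z|$ and both blocks have size at most $n_\theta$, we get $|H_{ee'}|\le A\lmax$. Hence $\|H\|_2\le EA\lmax$. A flow is nonnegative and has total $1$ in each of the $M$ layers of arcs, so $\|\mu-\mu'\|_2^2\le\|\mu\|_2^2+\|\mu'\|_2^2\le2M$. \qed

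\end{document}
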